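\documentclass[orivec]{llncs}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\R}{\mathcal{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\reach}{\rightarrow^{\circledast}}
\newcommand{\sem}[1]{\llbracket #1 \rrbracket}
\newcommand{\st}[1]{\langle #1 \rangle}
\newcommand{\op}[1]{\mathit{#1}}
\newcommand{\vars}{\mathit{vars}}
\newcommand{\Yes}{\mathit{Yes}}
\newcommand{\No}{\mathit{No}}
\newcommand{\Eval}{\mathit{Eval}}

\title{Ghost Parameters and the Limits of Decidable Constraints in
Constructor-Based Reachability Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Constructor-based reachability logic proves invariants of rewrite theories
with the help of decision procedures for quantifier-free constraints. We show
that how far better procedures can take it depends on \emph{ghost parameters}:
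variables shared by a lemma's pre- and postcondition but absent from the
precondition's state term. The logic allows them, and its original prototype
does not. We give one finite rewrite theory with one true invariant that has no
proof without ghost parameters over \emph{any} extension with decidable
quantifier-free satisfiability. Under the prototype's variable condition, the
constraints in every proof of this invariant are also hard to evaluate:
polynomial time would imply $\mathrm{NP}=\mathrm{PSPACE}$, while polynomial
space suffices. In contrast, with one ghost parameter, every true
quantifier-free invariant of a topmost theory whose initial algebra has a
decidable $\exists^*\forall^*$ theory is provable over a decidable extension
tailored to that invariant.
\end{abstract}

\section{Introduction}

Skeirik, Stefanescu and Meseguer \cite{SSM17} introduced a reachability logic
with two inference rules for verifying distributed systems specified as rewrite
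theories. Its side conditions are quantifier-free (QF) formulas over an initial
algebra, and their prototype decides them by variant satisfiability
\cite{Mes18}. They prove soundness, leave completeness open, and propose to
strengthen the tool with more decision procedures and a theorem prover.

Two questions arise about the limits of this approach. (1) Can every true
invariant be proved over \emph{some} constraint theory with decidable
satisfiability, if the lemmas, the auxiliary functions and the decision
procedure may all be chosen after seeing the invariant? (2) If decidable
satisfiability is given up, can the constraints at least be cheap to
\emph{evaluate} on ground terms?

The usual incompleteness argument does not answer (1). It shows that an
effectively given family of decision procedures yields a recursively enumerable
(r.e.) set of theorems, and so misses some true invariant. That invariant might
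still be provable with another procedure. The classical examples of programs
without decidable inductive invariants \cite{ABM79,BG01} do not answer it
either, since lemmas in reachability logic can express more than inductive
invariants. Both questions turn out to depend on a restriction that
\cite{SSM17} mentions only as a detail of the implementation.

\medskip
\noindent{\bf Circular Proofs in Brief.}
A formula $u \mid \varphi \reach Q$ says that every terminating path from an
instance of the term $u$ satisfying $\varphi$ passes through a state in $Q$.
Variables common to the two sides are \emph{parameters}. A finite set of such
formulas, the \emph{circularities}, is proved simultaneously, and each may be
used as a lemma once a rewrite step has been taken. A lemma can thus relate a
state to \emph{intermediate} states arbitrarily far ahead of it, and the proof
resumes from there.

\medskip
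\noindent{\bf Ghost Parameters.}
To use a lemma one must instantiate the variables of its precondition. The
prototype does so by matching $u$, and therefore asks that
$\vars(\varphi)\subseteq\vars(u)$ \cite[Sect.~5]{SSM17}. We call a proof whose
circularities obey this condition a \emph{matching proof}. The logic itself
allows a parameter to occur in $\varphi$ and $Q$ without occurring in $u$. We
call it a \emph{ghost parameter}.

\medskip
\noindent{\bf Our Contributions.}
Section~\ref{sec:prelim} gives preliminaries and a finite theory $\U$, with
free constructors and unconditional rules, that runs a deterministic
computation and then replays it. Its invariant says that the replay never
contradicts the first run. Section~\ref{sec:proofs} analyzes proofs at the
level of ground states. Section~\ref{sec:lower} proves two lower bounds, which
persist if case analysis and consequence rules are added.
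\begin{itemize}
\item Without ghost parameters, the invariant of $\U$ has no proof over any
extension with decidable QF satisfiability (Theorem~\ref{thm:undec}).
\item For every matching proof of it, an oracle that evaluates the constraints
of the circularities puts all of PSPACE in NP. If evaluation is computable,
then satisfiability is $\Sigma^0_1$-complete already for the instances of a
single QF formula (Theorem~\ref{thm:matching}).
\end{itemize}
Section~\ref{sec:upper} shows, using only the two original rules, that these
bounds are tight.
\begin{itemize}
\item The invariant has a matching proof whose constraints can be evaluated in
polynomial space (Theorem~\ref{thm:pspace}).
\item With one ghost parameter it has a proof over a decidable extension. So
does every true QF invariant of a topmost theory whose initial algebra has a
decidable $\exists^*\forall^*$ theory (Theorem~\ref{thm:ghost}).
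\end{itemize}
The last result is an existence theorem, and does not give an automatic
verifier. Its auxiliary functions are specified by algorithms, and the
correctness of its decision procedure depends on the truth of the invariant.
Section~\ref{sec:related} discusses related work.

\section{Rewrite Theories and Their Extensions}\label{sec:prelim}

We use the many-sorted setting of \cite{SSM17}. A \emph{topmost theory} $\R$
has a finite signature with non-empty sorts and a subsignature of constructors,
equations, and finitely many rules
$\st{l}\rightarrow\st{r}\ \op{if}\ \phi$. Here $l,r$ are constructor terms,
$\phi$ is QF, and $\st{\_}:\op{Conf}\rightarrow\op{State}$ is the only
constructor of sort $\op{State}$. States do not contain states, and constructor
terms have a finitary unification algorithm. Elements of sort $\op{Conf}$ are
\emph{configurations}. We write $a\rightarrow a'$ if $\st{a}$ rewrites in one
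step to $\st{a'}$. This relation is defined by an existential formula.

As in \cite{SSM17}, invariants are handled in the theory $\R_{\op{stop}}$,
which adds a constructor $[\_]:\op{Conf}\rightarrow\op{State}$ and the rule
$\op{stop}:\st{x}\rightarrow[x]$. We call the states $[a]$ \emph{stopped}.
Throughout, $\Sigma$ and $\A$ are the signature and the initial algebra of
$\R_{\op{stop}}$.

A \emph{pattern} $u\mid\varphi$ consists of a constructor term $u$ of sort
$\op{State}$ and a QF formula $\varphi$. It denotes the set
$\sem{u\mid\varphi}$ of values of $u$ under assignments satisfying $\varphi$.
A disjunction of patterns denotes the union. Initial states are given by a
pattern $S_0=(\st{t}\mid\iota)$. A \emph{QF invariant} is a pattern
$P=(\st{z}\mid\pi(z))$, where $z$ is a fresh variable and the only variable of
$\pi$. It is \emph{true} if every configuration reachable from $S_0$ satisfies
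$\pi$. We write $[P]$ for $[z]\mid\pi(z)$.

\begin{definition}
An \emph{extension} of $\A$ is an algebra $\A'$ for a finite signature
$\Sigma'\supseteq\Sigma$, possibly with new non-empty sorts, whose
$\Sigma$-reduct is $\A$. Over $\A'$, constraints may be any QF
$\Sigma'$-formulas. The rewrite rules and the constructors of the old sorts are
unchanged. The extension is \emph{decidable} if satisfiability of QF
$\Sigma'$-formulas in $\A'$ is decidable.
\end{definition}

Our lower bounds make no assumption on how $\A'$ is specified. They cover, in
particular, every protecting enrichment by new data types and defined
functions. The extensions built in Section~\ref{sec:upper} have free
constructors for their new sorts and computable new operations. They can
therefore be specified by the decidable, infinite set of ground equations that
tabulates those operations. A finite specification may need helper symbols,
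which we do not count as part of $\Sigma'$.

\medskip
\noindent{\bf A Running Example.}
Fix a deterministic universal Turing machine $M$ with a one-way infinite tape,
blank symbol $\Box$, initial control state $\op{start}$, and halting states
$\op{yes}$ and $\op{no}$. Universality has its standard meaning. From any
machine $N$ one can compute a binary word $e$ such that, for all binary $x$,
$M$ on input $ex$ gives the same answer as $N$ on $x$, or diverges if $N$ does.
For fixed $N$, the space used is polynomial in $|x|$ and the space used by $N$.
Let $\Yes$ and $\No$ be the sets of inputs on which $M$ answers $\op{yes}$ and
$\op{no}$. They are recursively inseparable: no decidable set contains one and
is disjoint from the other \cite{Rog67}.

The \emph{replay theory} $\U$ has no equations and no defined symbols. It has
constants for tape symbols, for control states and for two phases $1,2$. Words
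are built with $\op{nil}$ and $\_\cdot\_$, which prefixes a symbol to a word.
A configuration is the constant $\op{err}$ or a tuple $(p,w,l,q,r)$. The tuple
holds the phase, the input, the reversed tape to the left of the head, the
control state, and the rest of the tape. An instruction of $M$ that reads $a$
in $q$, writes $b$ and enters $q'$ gives one of the first two rules below,
according to its direction. In the last four rules $q$ is a variable, and
$p,w,l,r,c$ are always variables.
\[
\begin{array}{r@{\quad}l@{\ \rightarrow\ }l}
\op{right}: & \st{p,w,l,q,a\cdot r} & \st{p,w,b\cdot l,q',r}\\
\op{left}: & \st{p,w,c\cdot l,q,a\cdot r} & \st{p,w,l,q',c\cdot b\cdot r}\\
\op{grow}: & \st{p,w,l,q,\op{nil}} & \st{p,w,l,q,\Box\cdot\op{nil}}\\
\op{commit}: & \st{1,w,l,\op{yes},r} & \st{2,w,\op{nil},\op{start},w}\\
\op{restart}: & \st{2,w,l,q,r} & \st{2,w,\op{nil},\op{start},w}\\
\op{fail}: & \st{2,w,l,\op{no},r} & \st{\op{err}}
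\end{array}
\]
The initial states and \emph{the invariant of} $\U$ are
\[
S_0=(\st{1,w,\op{nil},\op{start},w}\mid\top),
\qquad
P=(\st{z}\mid z\neq\op{err}).
\]
The invariant is true. Every reachable tuple with input $w$ holds a
configuration of the run of $M$ on $w$, and phase 2 is entered only if that run
ends in $\op{yes}$. So $\op{fail}$ never applies.

For a ground word $w$, let $K_w$ be the set of all states $\st{2,w,l,q,r}$,
reachable or not. Put $h_w=\st{2,w,\op{nil},\op{start},w}\in K_w$ and
$Z=\{\st{\op{err}},[\op{err}]\}$. We shall use three immediate facts.
\begin{description}
\item[(F1)] Every state of $K_w$ rewrites to $h_w$ in one step.
\item[(F2)] If $w\in\Yes$, then a path without stopped states leads from
$\sem{S_0}$ to $h_w$.
\item[(F3)] If $w\in\No$, then a path inside $K_w\cup Z$ leads from $h_w$ to
$[\op{err}]$. The size of its states is linear in $|w|$ plus the space used by
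$M$ on $w$.
\end{description}

\section{Proofs and Their Ground Instances}\label{sec:proofs}

A \emph{reachability formula}, or \emph{goal}, is $u\mid\varphi\reach Q$ with
$Q=\bigvee_i v_i\mid\psi_i$ and
$\vars(\psi_i)\subseteq\vars(v_i)\cup\vars(u\mid\varphi)$. The variables of $Q$
that occur in $u\mid\varphi$ are its \emph{parameters}. The other variables of
$Q$ are existential. We recall the two rules of \cite{SSM17} for deriving this
goal, with the stopped states as the chosen terminating states.

\medskip
\noindent\textsc{Step} (short for
$\textsc{Step}^{\forall}+\textsc{Subsumption}$).
Let $\varphi^-$ be $\varphi\wedge\bigwedge_{(i,\beta)}\neg\psi_i\beta$. Here
$(i,\beta)$ ranges over a complete set of matches $u=v_i\beta$ that instantiate
only existential variables. The side condition is that $\sem{u\mid\varphi^-}$
contains no stopped state. There is a premise
\[
(r\mid\varphi^-\wedge\phi)\alpha\reach Q\alpha
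\]
for each rule $l\rightarrow r\ \op{if}\ \phi$ of $\R_{\op{stop}}$ and each
$\alpha$ in a complete set of unifiers of $u$ and $l$ such that
$(\varphi^-\wedge\phi)\alpha$ is satisfiable.

\medskip
\noindent\textsc{Axiom}.
Let $u'\mid\varphi'\reach\bigvee_j v'_j\mid\psi'_j$ be a circularity. Let
$\alpha$ instantiate the variables of $u'\mid\varphi'$ so that $u=u'\alpha$ and
$\varphi\Rightarrow\varphi'\alpha$ is valid. For each $j$ there is a premise
\[
v'_j\alpha\mid\varphi\wedge\psi'_j\alpha\reach Q .
\]

Rewrite rules and circularities are renamed apart before use, and terms are
compared modulo the constructor equations. Both inferences must \emph{preserve
parameters}: the parameters of a premise are those of the conclusion, after
applying the unifier in the case of \textsc{Step}.

\begin{definition}
Let $\rho$ assign values in $\A'$ to $\vars(u\mid\varphi)$ and satisfy
$\varphi$. The pair $(u\rho,\sem{Q\rho})$, consisting of a state and a set of
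states, is an \emph{instance} of $u\mid\varphi\reach Q$.
\end{definition}

To keep the lower bounds independent of the syntactic economy of the two rules,
we admit a third kind of inference. It includes case analysis, splitting on a
constraint, semantic subsumption and the rule of consequence.

\medskip
\noindent\textsc{Cover}.
A goal may be inferred from any finite set of premises with this property: for
each instance $(s,D)$ of the goal with $s\notin D$, some premise has an
instance $(s,D')$ with $D'\subseteq D$.

\begin{definition}
A \emph{proof} of the invariant $P$ over $\A'$ consists of a finite set $\C$ of
\emph{circularities} containing $S_0\reach[P]$, and a finite derivation of each
member of $\C$. The leaves are inferences without premises. On each branch,
read from the root, \textsc{Axiom} occurs only after some \textsc{Step}.

A \emph{ghost parameter} of the proof is a parameter of some
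$u\mid\varphi\reach Q$ in $\C$ that does not occur in $u$. The proof is
\emph{matching} if $\vars(\varphi)\subseteq\vars(u)$ for all members of $\C$.
A set $D$ is a \emph{target at} the state $s$ if $(s,D)$ is an instance of a
member of $\C$.
\end{definition}

A matching proof has no ghost parameters. For the rest of this section, fix an
arbitrary proof.

\begin{lemma}\label{lem:ground}
Let $(s,D)$ be an instance of the conclusion of an inference, with $s\notin D$.
\begin{enumerate}
\item If the inference is \textsc{Step}, then $s$ is not stopped, and for every
successor $s'$ of $s$ some premise has the instance $(s',D)$.
\item If it is \textsc{Axiom}, then there is a target $E$ at $s$ such that for
every $s'\in E$ some premise has the instance $(s',D)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\rho$ give the instance. (1) If $\rho$ satisfied some $\psi_i\beta$, then
$s=v_i\beta\rho$ would lie in $D$. So $\rho$ satisfies $\varphi^-$, and $s$ is
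not stopped by the side condition. Suppose $s$ rewrites to $s'$ by
$l\rightarrow r\ \op{if}\ \phi$ under an assignment $\tau$. Then $\rho\cup\tau$
solves $u=l$, so it factors as $\alpha\delta$ with $\alpha$ in the complete set
of unifiers. As $\delta$ satisfies $(\varphi^-\wedge\phi)\alpha$, the
corresponding premise is present. By parameter preservation, $\delta$ gives it
the instance $(s',D)$.

(2) Extend $\rho$ arbitrarily to any new variables introduced by $\alpha$. Then
$\alpha\rho$ satisfies $\varphi'$ and gives an instance $(s,E)$ of the
circularity. If $s'\in E$, then for some $j$ we can extend $\rho$ to the
circularity's existential variables so that $\psi'_j\alpha$ holds and
$v'_j\alpha$ has value $s'$. By parameter preservation this gives the $j$-th
premise the instance $(s',D)$. \qed
\end{proof}

The next lemma is the soundness theorem of \cite{SSM17}. We include the
argument because of \textsc{Cover}.

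\begin{lemma}\label{lem:sound}
Every path from $s$ to a stopped state meets every target at $s$.
\end{lemma}

\begin{proof}
We show that such a path meets $D$ for each instance $(s,D)$ of each goal in
the proof. Give a goal level $0$ if no \textsc{Step} lies between it and its
root, and level $1$ otherwise. Use lexicographic induction on the length of the
path, the level, and the height of the goal's derivation. Assume $s\notin D$.
For \textsc{Step}, the path has positive length and we pass to its tail by
Lemma~\ref{lem:ground}(1). For \textsc{Cover}, we pass to a premise with the
same path and level. For \textsc{Axiom}, the goal has level $1$ and the
circularity has level $0$. So the path meets the set $E$ of
Lemma~\ref{lem:ground}(2) in some $s'$, and we pass to a premise with the
suffix that starts at $s'$. \qed
\end{proof}

Let $d$ be larger than the number of inferences on any branch of the proof.
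The main tool is the following consequence of this bound.

\begin{lemma}\label{lem:walk}
Let $V_0\supseteq V_1\supseteq\dots\supseteq V_d$ be sets of states such that:
\begin{enumerate}
\item[(i)] for $k<d$, every target at a state of $V_{k+1}$ meets $V_k$;
\item[(ii)] every state of $V_0$ that is not stopped has a successor in $V_d$.
\end{enumerate}
If a state $s$ has a successor in $V_d$, then every target at $s$ meets
$\{s\}\cup V_0$.
\end{lemma}

\begin{proof}
Suppose $(s,D)$ is an instance of $G_0\in\C$ and $D$ misses $\{s\}\cup V_0$.
We construct consecutive goals $G_0,\dots,G_d$ on a branch of the derivation of
$G_0$, contradicting the choice of $d$. Each $G_n$ will have an instance
$(s_n,D_n)$ with $D_n\subseteq D$. Moreover, $s_n=s$ if no \textsc{Step} has
been passed, and $s_n\in V_{d-n}$ otherwise.

Start with $(s,D)$. Given $G_n$ with $n<d$, we have $s_n\notin D_n$. Consider
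the inference that concludes $G_n$. If it is \textsc{Cover}, some premise has
an instance $(s_n,D_{n+1})$ with $D_{n+1}\subseteq D_n$. If it is
\textsc{Step}, then $s_n$ is not stopped, so it has a successor
$s_{n+1}\in V_d$, and Lemma~\ref{lem:ground}(1) supplies the premise. If it is
\textsc{Axiom}, a \textsc{Step} has been passed, so $s_n\in V_{d-n}$. By (i),
the target $E$ of Lemma~\ref{lem:ground}(2) contains some
$s_{n+1}\in V_{d-n-1}$, and that lemma supplies the premise. \qed
\end{proof}

\section{Lower Bounds for the Replay Invariant}\label{sec:lower}

Fix a proof of the invariant of $\U$ over an extension $\A'$, with $\C$ and $d$
as above. We first show that following targets $d$ times from $h_w$ is enough
to tell $\Yes$ from $\No$, however long $M$ runs on $w$.

\subsection{Every Proof Yields a Separator}

For $K\subseteq K_w$ define
\[
X_0(K)=K\cup Z,\qquad
X_{k+1}(K)=Z\cup\{s\in K\mid\text{every target at $s$ meets }X_k(K)\}.
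\]
By induction, these sets decrease as $k$ grows. Call a set $V$ of states
\emph{closed} if every target at a state of $V$ meets $V$. By
Lemma~\ref{lem:sound}, $V$ is closed whenever each of its states has a path
inside $V$ to $[\op{err}]$. In particular, $Z$ is closed.

\begin{lemma}\label{lem:sep}
\begin{enumerate}
\item If $w\in\Yes$, then $h_w\notin X_d(K_w)$.
\item If $w\in\No$, then $K_w\cup Z$ is closed. Moreover $h_w\in X_d(K)$,
where $K$ is the set of states of $K_w$ on the path in (F3).
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Suppose $h_w\in X_d(K_w)$, and put $V_k=X_k(K_w)$. Condition (i) of
Lemma~\ref{lem:walk} holds by the definition of $X_{k+1}$ and because $Z$ is
closed. Condition (ii) holds by (F1) and because $\st{\op{err}}$ rewrites to
$[\op{err}]$. Each $s\in K_w$ has the successor $h_w\in V_d$, so every target
at $s$ meets $K_w\cup Z$. Hence $K_w\cup Z$ is closed.

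Take a path $s_0\rightarrow\dots\rightarrow s_m=h_w$ as in (F2). Put
$U_m=K_w\cup Z$ and $U_i=\{s_i\}\cup U_{i+1}$ for $i<m$. Every state of $U_i$
that is not stopped has a successor in $U_i$. If $U_{i+1}$ is closed, then
Lemma~\ref{lem:walk}, with $s=s_i$ and all $V_k$ equal to $U_{i+1}$, shows that
$U_i$ is closed. So $U_0$ is closed. But $\sem{[P]}$ is a target at $s_0$, and
it misses $U_0$, whose only stopped state is $[\op{err}]$. This is a
contradiction.

(2) By (F1) and (F3), each state of $K_w\cup Z$ has a path to $[\op{err}]$
inside that set. The same is true of $K\cup Z$. So both sets are closed, and
$X_k(K)=K\cup Z$ for all $k$. \qed
\end{proof}

Lemma~\ref{lem:sep} holds for all proofs. With ghost parameters there may be
infinitely many targets at a state, and the definition of $X_d$ alternates
quantifiers. Without them there are at most $|\C|$ targets at each state.

\subsection{Undecidability and Hardness}

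\begin{theorem}\label{thm:undec}
If the invariant of $\U$ has a proof without ghost parameters over $\A'$, then
$\A'$ is not decidable.
\end{theorem}

\begin{proof}
Suppose $\A'$ is decidable. Let $s$ be a state and $u\mid\varphi\reach Q$ a
circularity, with $Q=\bigvee_i v_i\mid\psi_i$. The constructors of $\U$ are
free, so there is at most one substitution $\mu$ on $\vars(u)$ with $u\mu=s$,
and syntactic matching finds it. If $\mu$ exists and $\varphi\mu$ is
satisfiable, the circularity contributes exactly one target at $s$, namely
$\sem{Q\mu}$, because $\mu$ fixes every parameter. Otherwise it contributes
none. We can therefore list the targets at $s$.

The target $\sem{Q\mu}$ meets $K_w\cup Z$ iff the QF formula
\[
\bigvee_i\Big(\psi_i\mu\wedge\big(v_i\mu=\st{2,w,l,q,r}\vee
v_i\mu=\st{\op{err}}\vee v_i\mu=[\op{err}]\big)\Big),
\]
with $l,q,r$ fresh, is satisfiable. Membership of a given state in the target
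is decided in the same way. So when the intersection is non-empty we can find
an element of it by enumeration.

On input $w$, compute finite sets $F_0,\dots,F_d$ as follows. Put
$F_0=\{h_w\}$. To form $F_{k+1}$, choose one element of $D\cap(K_w\cup Z)$ for
each target $D$ at each state of $F_k$. Accept if one of these intersections is
empty, and reject if $F_d$ is completed. This algorithm always halts. It
rejects every $w\in\No$, since $K_w\cup Z$ is then closed. If it rejects $w$,
then $F_{d-k}\subseteq X_k(K_w)$ by induction on $k$. Thus $h_w\in X_d(K_w)$,
and $w\notin\Yes$ by Lemma~\ref{lem:sep}(1). The algorithm separates $\Yes$
from $\No$, which is impossible. \qed
\end{proof}

In a matching proof, all variables of the circularities occur in constructor
terms of sort $\op{State}$, and so range over ground terms of $\U$. Let
$\Eval(\C)$ be the following problem: given one of the finitely many
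constraints occurring in $\C$ and ground terms for its variables, is the
constraint true in $\A'$?

\begin{theorem}\label{thm:matching}
For every matching proof of the invariant of $\U$, over any extension:
\begin{enumerate}
\item there is a QF formula $\chi(w,\bar y)$ such that
$\Theta=\{w\mid\A'\models\exists\bar y\,\chi(w,\bar y)\}$ contains $\No$ and is
disjoint from $\Yes$;
\item $\mathrm{PSPACE}\subseteq\mathrm{NP}^{\Eval(\C)}$, so that
$\Eval(\C)\in\mathrm{P}$ implies $\mathrm{NP}=\mathrm{PSPACE}$;
\item if $\Eval(\C)$ is decidable, then $\Theta$ is $\Sigma^0_1$-complete under
many-one reductions.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) For a constructor term $u$, there is an existential formula $\nu_u(s)$
saying that $s$ is not an instance of $u$. To see this, let $u^\circ$ be $u$
with distinct fresh variables at all its variable positions. Then $s$ fails to
match $u$ in exactly two cases. Either $s$ agrees with $u^\circ$ along the path
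to some non-variable position and has a different constructor there, which
gives finitely many patterns. Or $s$ matches $u^\circ$ with different values at
two positions where $u$ has the same variable. In both cases the witnesses are
subterms of $s$.

Let $\zeta(s)$ be $s=\st{\op{err}}\vee s=[\op{err}]$, and let $\kappa(s,w)$ be
$\exists l,q,r\;s=\st{2,w,l,q,r}$. Define
\[
\theta_0(s,w)\equiv\zeta(s)\vee\kappa(s,w),\qquad
\theta_{k+1}(s,w)\equiv\zeta(s)\vee
\Big(\kappa(s,w)\wedge\bigwedge_{G\in\C}\theta^G_k(s,w)\Big),
\]
where for $G=(u\mid\varphi\reach\bigvee_i v_i\mid\psi_i)$ we put
\[
\theta^G_k(s,w)\equiv\nu_u(s)\vee\exists\bar x\,\Big(s=u\wedge
\big(\neg\varphi\vee\bigvee_i\exists\bar y_i\,
(\psi_i\wedge\theta_k(v_i,w))\big)\Big).
\]
Here $\bar x=\vars(u)$, $\bar y_i=\vars(v_i)\setminus\vars(u)$, and bound
variables are renamed apart. The equation $s=u$ determines $\bar x$, and
$\bar x$ includes all variables of $\varphi$. So $\theta^G_k$ says that the
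target which $G$ contributes at $s$, if there is one, contains a state
satisfying $\theta_k$. By induction, $\theta_k(s,w)$ holds iff $s\in X_k(K_w)$.
The same induction gives:
\begin{quote}
($*$) If $K\subseteq K_w$ and $s\in X_k(K)$, then $\theta_k(s,w)$ holds with
all quantifiers restricted to subterms of states in $K\cup Z$.
\end{quote}
All quantifiers are existential and occur positively. Let
$\exists\bar y\,\chi(w,\bar y)$ be a prenex form of $\theta_d(h_w,w)$. The
claim follows from Lemma~\ref{lem:sep} and ($*$).

(2) Let $L\in\mathrm{PSPACE}$. Let $e$ be the code of a polynomial-space
machine that answers $\op{no}$ on $L$ and $\op{yes}$ outside $L$. If
$x\notin L$, then $\chi(ex,\bar y)$ is unsatisfiable. If $x\in L$, it has a
solution of size polynomial in $|x|$, by Lemma~\ref{lem:sep}(2), ($*$) and
(F3); variables of unused disjuncts can take fixed values. A nondeterministic
machine guesses this solution. It checks the constructor equations in $\chi$
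directly, and the constraints from $\C$ with the oracle.

(3) If $\Eval(\C)$ is decidable, then $\Theta$ is r.e. Let $L$ be any r.e.\ set
of binary words. By the recursion theorem \cite{Rog67} there is a machine, with
code $e$, that on input $x$ enumerates $L$ and $\Theta$ in parallel. It answers
$\op{no}$ if it first finds $x\in L$, and $\op{yes}$ if it first finds
$ex\in\Theta$. The second event cannot happen, because
$\Theta\cap\Yes=\emptyset$. So $x\notin L$ implies $ex\notin\Theta$, while
$x\in L$ implies $ex\in\No\subseteq\Theta$. \qed
\end{proof}

\section{The Bounds Are Tight}\label{sec:upper}

Let $\R$ be a topmost theory with initial states $S_0=(\st{t}\mid\iota)$ and a
true QF invariant $P=(\st{z}\mid\pi(z))$. Both constructions below use a single
auxiliary circularity
\[
H\ \equiv\ \st{x}\mid\eta(x,g)\ \reach\
\big(\st{y}\mid\xi(x,g,y)\big)\vee\big([z]\mid\pi(z)\big).
\]
The variable $g$ either occurs in $\eta$ or is absent from $H$. In the latter
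case, $g$ and the terms substituted for it are to be ignored.

\begin{lemma}\label{lem:schema}
Let $\gamma(g)$ be a constructor term and $\gamma_1$ a ground one. Suppose
that, for all configurations $a,a',b$ and all values of $g$:
\begin{description}
\item[(V1)] $\eta(a,g)$ and $\neg\xi(a,g,a)$ imply $\pi(a)$;
\item[(V2)] $\eta(a,g)$, $\neg\xi(a,g,a)$ and $a\rightarrow a'$ imply both
$\eta(a',\gamma(g))$ and $\xi(a',\gamma(g),b)\Rightarrow\xi(a,g,b)$;
\item[(V3)] $\st{a}\in\sem{S_0}$ and $a\rightarrow a'$ imply
$\eta(a',\gamma_1)$ and $\neg\xi(a',\gamma_1,b)$.
\end{description}
Then $P$ has a proof with $\C=\{S_0\reach[P],\,H\}$ that uses only
\textsc{Step} and \textsc{Axiom}.
\end{lemma}

\begin{proof}
Say that a goal \emph{closes} if its formula $\varphi^-$ is unsatisfiable.
\textsc{Step} then derives it without premises.

Apply \textsc{Step} to $H$. Here $\varphi^-$ is
$\eta(x,g)\wedge\neg\xi(x,g,x)$, and the side condition holds because $\st{x}$
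has no stopped instance. The premise for $\op{stop}$ closes by (V1), since
matching $[z]$ adds $\neg\pi(x)$. Every other premise has a precondition
$(\st{r}\mid\varphi^-\wedge\phi)\alpha$, whose constraint implies
$x\alpha\rightarrow r\alpha$. By (V2) we may apply \textsc{Axiom} to it, using
a primed copy of $H$ with $x'\mapsto r\alpha$ and $g'\mapsto\gamma(g)$. This
leaves two goals. The first has term $\st{y'}$ and the new conjunct
$\xi(r\alpha,\gamma(g),y')$. Matching $\st{y}$ adds $\neg\xi(x\alpha,g,y')$, so
it closes by (V2). The second has term $[z']$ and the new conjunct $\pi(z')$,
and it closes by matching $[z]$. Parameters are preserved, because they all
occur in $\varphi^-$ and no conjunct is ever dropped.

Now apply \textsc{Step} to $S_0\reach[P]$, which has no parameters. The premise
for $\op{stop}$ closes because initial configurations satisfy $\pi$. To each
other premise apply \textsc{Axiom} as before, with $g'\mapsto\gamma_1$. By (V3)
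this is allowed and the first resulting goal has an unsatisfiable constraint.
The second closes as before. \qed
\end{proof}

\subsection{Polynomial Space Suffices for Matching Proofs}

The next result applies to $\U$. It shows that Theorems~\ref{thm:undec} and
\ref{thm:matching} are not vacuous, and that PSPACE cannot be replaced by a
larger class in Theorem~\ref{thm:matching}(2).

\begin{theorem}\label{thm:pspace}
Let $\R$ have only free constructors and unconditional rules, and let
$\iota=\top$. Then every true QF invariant has a matching proof, over some
extension, with $\Eval(\C)\in\mathrm{PSPACE}$.
\end{theorem}

\begin{proof}
Let $|a|$ be the size of the term $a$. Let $\op{peak}(a,b)$ hold iff some path
from $a$ to a configuration violating $\pi$ passes through $b$ and contains no
configuration larger than $b$. Such a path can be guessed one configuration at
a time in polynomial space, so $\op{peak}$ is in PSPACE by Savitch's theorem
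\cite{Sav70}. Add it as a Boolean-valued function. Take $\eta\equiv\top$ and
$\xi\equiv(\op{peak}(x,y)=\op{tt})$, with no variable $g$.

If $\pi(a)$ fails, the path of length zero shows $\op{peak}(a,a)$, which gives
(V1). For (V2), let $a\rightarrow a'$ and prefix $a$ to a path witnessing
$\op{peak}(a',b)$. The longer path witnesses $\op{peak}(a,b)$ if $|a|\leq|b|$,
and $\op{peak}(a,a)$ otherwise. The second case is excluded by the hypothesis
of (V2). Finally, (V3) holds because no reachable configuration has a path to a
violation of $\pi$. \qed
\end{proof}

\subsection{One Ghost Parameter Suffices for Decidability}

\begin{theorem}\label{thm:ghost}
Let $\R$ be a topmost theory such that truth of $\exists^*\forall^*$ sentences
in $\A$ is decidable. For every true QF invariant there is a decidable
extension, with computable operations, over which the invariant has a proof by
\textsc{Step} and \textsc{Axiom} with one auxiliary circularity and one ghost
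parameter.
\end{theorem}

The ghost parameter will count steps from the initial states. A plain counter
would not do, since ``reachable in $k$ steps, for some $k$'' would be a
satisfiability query. We therefore hide the real counter among decoys. Each
decoy imitates a counter on finitely many configurations, and its lemma ends as
soon as a path leaves them.

\begin{definition}
A \emph{chart} is a partial function $f$ from configurations to
$\mathbb{N}\cup\{\infty\}$ such that, for all $a,a'\in\op{dom}(f)$:
\[
f(a)<\infty\ \text{ implies }\ \pi(a),\qquad
a\rightarrow a'\ \text{ implies }\ f(a')\leq f(a)+1 .
\]
It is \emph{finite} if its domain is finite.
\end{definition}

Let $\op{dist}(a)$ be the length of a shortest path from $S_0$ to $a$, or
$\infty$ if there is none. Since the invariant is true, $\op{dist}$ is a total
chart. Any restriction of a chart $f$ is a chart, and so is its \emph{shift}
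$a\mapsto\max(f(a)-k,0)$ by $k\in\mathbb{N}$.

Equality, $\pi$ and $\rightarrow$ are decidable on ground terms, so the finite
charts can be enumerated. By concatenating all finite lists of them, each
infinitely often, we get a computable sequence $f_0,f_1,\dots$ of finite charts
in which \emph{every finite list of finite charts occurs infinitely often as a
consecutive block}.

\medskip
\noindent{\bf The Extension.}
Add three fresh sorts with free constructors: $\op{Bool}$ with $\op{tt}$ and
$\op{ff}$; $\op{Idx}$ with $0$ and $\mathsf{s}$; and $\op{Ghost}$ with
\[
\op{init}:\ \rightarrow\op{Ghost},\qquad
\op{root}:\op{Idx}\rightarrow\op{Ghost},\qquad
\op{next}:\op{Ghost}\rightarrow\op{Ghost}.
\]
Each ghost value is uniquely $\op{next}^k(o)$, where $o$ is $\op{init}$ or some
$\op{root}(\mathsf{s}^n(0))$. Put $f_o=\op{dist}$ in the first case and
$f_o=f_n$ in the second. Add two functions
$\op{in},\op{out}:\op{Conf}\ \op{Ghost}\rightarrow\op{Bool}$, which we write as
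predicates:
\begin{align*}
\op{out}(a,\op{next}^k(o))&\iff a\notin\op{dom}(f_o),\\
\op{in}(a,\op{next}^k(o))&\iff a\notin\op{dom}(f_o)\ \text{ or }\ f_o(a)\leq k.
\end{align*}
For each $k$, the condition $\op{dist}(x)\leq k$ is an existential
$\Sigma$-formula computable from $k$. So both functions are computable. Call
this extension $\A'$.

\begin{lemma}\label{lem:dec}
The extension $\A'$ is decidable.
\end{lemma}

\begin{proof}
We reduce satisfiability of a QF formula in $\A'$ to truth of
$\exists^*\forall^*$ sentences in $\A$, in three steps.

\smallskip
\emph{Step 1: normal form.}
Split on the values of all terms of sort $\op{Bool}$ and pass to disjunctive
normal form. It suffices to treat a conjunction of $\Sigma$-literals, of
equations and disequations of sorts $\op{Idx}$ and $\op{Ghost}$, and of
possibly negated atoms $\op{in}(t,\tau)$ and $\op{out}(t,\tau)$. No new
operator has an old result sort, so each $t$ is a $\Sigma$-term. Terms of sorts
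$\op{Idx}$ and $\op{Ghost}$ contain only free constructors and variables of
these two sorts. Eliminate the equations between them by syntactic unification.
Reject if unification fails or if a disequation between them now has identical
sides.

Every ghost term is $\op{next}^i(o)$, where the \emph{origin} $o$ is
$\op{init}$, a term $\op{root}(\mathsf{s}^j(0))$, a term
$\op{root}(\mathsf{s}^j(n))$ with $n$ a variable, or a ghost variable. An
$\op{in}$ or $\op{out}$ literal with origin $\op{init}$ is equivalent to an
existential or a universal $\Sigma$-formula. One with origin
$\op{root}(\mathsf{s}^j(0))$ is equivalent to a QF $\Sigma$-formula, read off
from $f_j$. Let $\Phi$ be the conjunction of these formulas and the
$\Sigma$-literals. For each non-ground origin $o$, let $\Lambda_o$ be the set
of $\op{in}$ and $\op{out}$ literals with that origin.

\smallskip
\emph{Step 2: distinct origins are independent.}
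Given values for the old variables, say that a chart $f$ \emph{realizes}
$\Lambda_o$ if the literals of $\Lambda_o$ hold under the following reading:
$\op{out}(t,\op{next}^i(o))$ means $t\notin\op{dom}(f)$, and
$\op{in}(t,\op{next}^i(o))$ means $t\notin\op{dom}(f)$ or $f(t)\leq i$. We
claim that the conjunction is satisfiable iff some assignment to the old
variables satisfies $\Phi$ and has each $\Lambda_o$ realized by a finite chart.

Take a solution of the conjunction, in which $o$ has the value
$\op{next}^k(o')$ with $o'$ a ground origin. Shift the chart $f_{o'}$ by $k$
and restrict it to the values of the terms $t$ in $\Lambda_o$. The result is a
finite chart that realizes $\Lambda_o$.

Conversely, take such an assignment and such charts. Replace each ghost
variable $g$ by $\op{root}(n_g)$ with $n_g$ fresh. Distinct terms stay
distinct, and every non-ground origin is now some
$\op{root}(\mathsf{s}^j(n))$. Let $J$ bound all exponents of $\mathsf{s}$ in
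the conjunction. Give the $\op{Idx}$ variables $n$ values $N$ one after
another, each exceeding $0$ and all earlier values by more than $J$. Choose $N$
so that, for each origin $\op{root}(\mathsf{s}^j(n))$, the chart $f_{N+j}$ is
the one given for that origin. The block property of the sequence permits this.
All $\op{in}$ and $\op{out}$ literals now hold. By the spacing, distinct
$\op{Idx}$ terms have distinct values, and hence so do distinct ghost terms.
So the disequations hold too, and the claim follows.

\smallskip
\emph{Step 3: realizability is a universal $\Sigma$-formula.}
Assume $\Lambda_o$ is non-empty. Let $t_1,\dots,t_q$ be its configuration
terms, and $m$ its largest exponent of $\op{next}$. If a chart $f$ realizes
$\Lambda_o$, we may restrict it to the values of the $t_i$. It then omits some
value $v\in\{m+1,\dots,m+q+1\}$. Replace all values above $v$ by $\infty$. This
does not affect $\Lambda_o$. The result is still a chart: if $f(a)<v$ and
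$a\rightarrow a'$ within the domain, then $f(a')\leq v$, and so $f(a')<v$.
Thus we may assume that all finite values are at most $m+q$.

Consider the finitely many partial maps $c$ from $\{1,\dots,q\}$ to
$\{0,\dots,m+q,\infty\}$ that make $\Lambda_o$ true when $c(i)$ is read for
$f(t_i)$. Such a map describes a chart iff the following conditions hold:
\begin{itemize}
\item $t_i\neq t_j$, whenever $c(i)$ and $c(j)$ differ or exactly one is
defined;
\item $\pi(t_i)$, whenever $c(i)$ is defined and finite;
\item $\neg(t_i\rightarrow t_j)$, whenever both are defined and $c(j)>c(i)+1$.
\end{itemize}
Since $\rightarrow$ is existential, the disjunction of these conditions over
all such $c$ is equivalent to a universal formula. Conjoin these formulas, for
all $o$, with $\Phi$, and quantify the old variables existentially. The result
is equivalent to an $\exists^*\forall^*$ sentence, and by Step 2 it holds in
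$\A$ iff the conjunction is satisfiable. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:ghost}]
Work over $\A'$, which is decidable by Lemma~\ref{lem:dec}. Apply
Lemma~\ref{lem:schema} with $\gamma(g)=\op{next}(g)$,
$\gamma_1=\op{next}(\op{init})$ and
\[
H\ \equiv\ \st{x}\mid\op{in}(x,g)=\op{tt}\ \reach\
\big(\st{y}\mid\op{out}(y,g)=\op{tt}\big)\vee\big([z]\mid\pi(z)\big),
\]
whose only parameter is $g$. Let $g=\op{next}^k(o)$. Then $\op{in}(a,g)$ and
$\neg\op{out}(a,g)$ together say that $a\in\op{dom}(f_o)$ and $f_o(a)\leq k$.
This implies $\pi(a)$, which is (V1). If also $a\rightarrow a'$, then either
$a'\notin\op{dom}(f_o)$ or $f_o(a')\leq k+1$, so $\op{in}(a',\op{next}(g))$
holds. As $\op{out}$ does not depend on $k$, we have (V2). Finally, (V3) holds
because $\op{dist}$ is total and is at most $1$ on successors of initial
configurations. \qed
\end{proof}

The $\exists^*\forall^*$ theory of a free term algebra over a finite signature
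is decidable \cite{CL89}. So Theorem~\ref{thm:ghost} applies to $\U$, and with
Theorem~\ref{thm:undec} it gives:

\begin{corollary}
The least number of ghost parameters in a proof of the invariant of $\U$ over a
decidable extension is exactly one.
\end{corollary}

Theorem~\ref{thm:ghost} does not conflict with the undecidability of
invariance. Step 2 of Lemma~\ref{lem:dec} uses that $\op{dist}$ is a chart,
which is equivalent to the truth of the invariant. For a false invariant the
same procedure can be written down, but it gives wrong answers.

\section{Related Work and Conclusions}\label{sec:related}

The logic, its soundness and the $\op{stop}$ transformation are from
\cite{SSM17}; see \cite{SSM20} for the extended version. Relative completeness
is known for all-path reachability logic with first-order assertions
\cite{SCM19}. Rusu and Nowak \cite{RN19} prove completeness for three calculi
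whose assertions are arbitrary sets of states. Neither result requires the side
conditions to be decidable.

The closest earlier results concern Hoare logic. Apt, Bergstra and Meertens
\cite{ABM79} show that decidable assertions are not complete for while
programs, and that they become complete with an auxiliary coordinate. Blass and
Gurevich \cite{BG01} give a correct single-loop program all of whose loop
invariants are undecidable. Forcing an assertion to separate two recursively
inseparable sets is a standard idea in that literature, and our ghost counter
descends from the auxiliary coordinate of \cite{ABM79}. Our results differ in
three ways. (1) The classical obstruction is absent here. Every inductive
invariant of $\U$ that excludes $\st{\op{err}}$ is undecidable, since
membership of $h_w$ separates $\Yes$ from $\No$. Yet by
Theorem~\ref{thm:pspace} there is a proof with polynomial-space constraints.
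The lower bounds must therefore deal with arbitrary relational lemmas, which is
the purpose of Lemma~\ref{lem:walk} and the $\op{restart}$ rule.
(2) Theorems~\ref{thm:matching} and~\ref{thm:pspace} give lower and upper
bounds on the complexity of such lemmas. (3) Theorem~\ref{thm:ghost} makes
satisfiability of all QF formulas decidable, whereas \cite{ABM79} makes the
truth of each assertion decidable in a given state.

Ernst \cite{Ern20} studies loop summaries, which relate the current state to
the state at loop exit. He translates them into invariants with one universal
quantifier. Our question of whether a target misses a set is a quantifier of
the same kind, but targets may consist of intermediate states and lemmas may be
nested. Extracting a separator from a proof, as in
Theorem~\ref{thm:matching}, follows the pattern of feasible interpolation
\cite{Kra97}. Hiding a relation behind a quantifier by adding auxiliary
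elements, as in Theorem~\ref{thm:ghost}, is in the spirit of Marker's
extensions \cite{Mar89}. Finally, results such as \cite{Sho18,Mon26} show that
the existence of an inductive invariant in a fixed language is undecidable.
They vary the system and fix the language, while our lower bounds fix the
system and range over all languages.

In conclusion, no collection of decision procedures for QF satisfiability can
make the prototype of \cite{SSM17} prove the replay invariant while its
variable condition is kept. The obstacle disappears if the user may supply the
instantiation of one ghost parameter. We do not know whether
Theorem~\ref{thm:undec} has an analogue for a deterministic theory, or whether
Theorem~\ref{thm:ghost} holds when $\A$ has only decidable QF satisfiability.

\begin{thebibliography}{99}

\bibitem{ABM79}
Apt, K.R., Bergstra, J.A., Meertens, L.G.L.T.: Recursive assertions are not
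enough -- or are they? Theor. Comput. Sci. 8, 73--87 (1979)

\bibitem{BG01}
Blass, A., Gurevich, Y.: Inadequacy of computable loop invariants. ACM Trans.
Comput. Log. 2(1), 1--11 (2001)

\bibitem{CL89}
Comon, H., Lescanne, P.: Equational problems and disunification. J. Symb.
Comput. 7, 371--425 (1989)

\bibitem{Ern20}
Ernst, G.: A complete approach to loop verification with invariants and
summaries. arXiv:2010.05812 (2020)

\bibitem{Kra97}
Kraj\'{\i}\v{c}ek, J.: Interpolation theorems, lower bounds for proof systems,
and independence results for bounded arithmetic. J. Symb. Log. 62(2), 457--486
(1997)

\bibitem{Mar89}
Marker, D.: Non $\Sigma_n$ axiomatizable almost strongly minimal theories.
J. Symb. Log. 54(3), 921--927 (1989)

\bibitem{Mes18}
Meseguer, J.: Variant-based satisfiability in initial algebras. Sci. Comput.
Program. 154, 3--41 (2018)

\bibitem{Mon26}
Monniaux, D.: The existence of polyhedral invariants is undecidable for linear
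systems. arXiv:2609.31146 (2026)

\bibitem{Rog67}
Rogers, H.: Theory of Recursive Functions and Effective Computability.
McGraw-Hill (1967)

\bibitem{RN19}
Rusu, V., Nowak, D.: (Co)inductive proof systems for compositional proofs in
reachability logic. arXiv:1909.01744 (2019)

\bibitem{Sav70}
Savitch, W.J.: Relationships between nondeterministic and deterministic tape
complexities. J. Comput. Syst. Sci. 4(2), 177--192 (1970)

\bibitem{Sho18}
Shoham, S.: Undecidability of inferring linear integer invariants.
arXiv:1812.01069 (2018)

\bibitem{SSM17}
Skeirik, S., Stefanescu, A., Meseguer, J.: A constructor-based reachability
logic for rewrite theories. LOPSTR 2017. arXiv:1709.05045 (2017)

\bibitem{SSM20}
Skeirik, S., Stefanescu, A., Meseguer, J.: A constructor-based reachability
logic for rewrite theories. Fundam. Inform. 173(4), 315--382 (2020)

\bibitem{SCM19}
Stefanescu, A., Ciob\^ac\u{a}, \c{S}., Mereuta, R., Moore, B.M.,
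\c{S}erb\u{a}nu\c{t}\u{a}, T.F., Ro\c{s}u, G.: All-path reachability logic.
Log. Methods Comput. Sci. 15(2) (2019). arXiv:1810.10826

\end{thebibliography}

\end{document}
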